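# A Short Proof of Near-Optimal Regret for Adversarial MDP with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Lancewicki, Luo, Mansour and Rosenberg (2022) introduced Delayed UOB-REPS for episodic Markov decision processes (MDPs) with unknown transitions, adversarial costs and delayed bandit feedback. Their main theorem is a high-probability regret bound with leading terms $\widetilde O(H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D)$. We give a short, self-contained proof for the same algorithm and parameters, including all lower-order terms. One backward recursion replaces the second-order expansion of the upper occupancy bounds. A comparison with one feasible point replaces the Lagrangian dual of the update. The proof also accounts for the motion of the confidence set, which the original analysis omits. After retuning, it saves a factor $H^{1/4}$ in the delay term.

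## 1 Introduction

When costs are reported late, a learner collects its data with one policy and learns from them while holding another. In an MDP with unknown transitions, its model of the environment also changes in the meantime. A regret analysis has to control both changes.

Jin et al. [5] gave the first regret bounds of order $\sqrt{K+D}$ for this problem under bandit feedback, where $K$ is the number of episodes and $D$ is the total delay. Their main result is Theorem 5.1, stated in full as Theorem D.2. Its proof splits the regret into five terms and solves the mirror descent step through its Lagrangian dual. It then expands the occupancy error to second order over trajectories, with a case split at each order, and finishes with a further argument from [9]. To our knowledge it is the only proof of this theorem. Later papers analyze other algorithms, and their guarantees do not imply it (Table 1).

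**Table 1.** Leading regret terms with unknown transitions and delayed bandit feedback. Here $H$ is the horizon, $S$ the number of states per step and $A$ the number of actions. A star marks an additional term linear in the maximal delay.

| Analysis | Algorithm | Regret, up to logarithms | High probability |
|---|---|---|---|
| [5] | Delayed UOB-REPS | $H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D\ ^*$ | yes |
| [3] | Perturbed leader | $H^2S\sqrt{AK}+H^{3/2}\sqrt{SAD}$ | no |
| [10] | Policy optimization | $H^3S\sqrt{AK}+H^3\sqrt D$ | yes |
| [18] | Regularized leader | $H^2S\sqrt{AK}+H\sqrt D\ ^*$ | no |
| [7] | Policy optimization | $H^3\sqrt{SAK}+H^3\sqrt D$ | yes |
| **This paper** | Delayed UOB-REPS | $H^2S\sqrt{AK}+(SA)^{1/4}H\sqrt D\ ^*$ | yes |
| [8] | Lower bound | $H^{3/2}\sqrt{SAK}+H\sqrt D$ | |

Section 3 states the algorithm and the theorem, and Appendix A contains the complete proof. It uses no lemma of [5], and its only outside probabilistic tools are the Bernstein and Azuma inequalities. There are three simplifications.

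- **Three regret terms.** We compare the true cost of an episode directly with its estimated cost at the time of arrival. No separate transition error term or value difference lemma is needed.
- **No trajectory expansion.** The total excess of the upper occupancy bounds obeys a Bellman-type inequality, which we unroll once (Lemma A.5).
- **No duality.** We update the current optimistic model as if it were an empirical mean. This gives a nearby point in the next feasible set, and hence a bound on the length of the step (Lemma A.6).

The proof also avoids three steps of [5] that are not justified as written.

1. Lemma D.8 there bounds the distance between consecutive iterates by the cost estimates alone. With zero costs the iterate would never move, although its transition function can leave the confidence set.
2. Lemma D.7 applies a bound for a sum over episodes to a sum over arrival times, in which an episode can be repeated.
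3. Lemma D.5 treats the sum of the squared sizes of the feedback batches as $O(K)$, although it can be of order $D$.

### 1.1 Additional Related Work

**Regret minimization in RL.** Mirror descent over occupancy measures is due to [19] and was extended to unknown transitions in [16]. Upper occupancy bounds come from [4], whose Lemma 4 is the closest predecessor of our Lemma A.5. Our recursion tolerates a factor $1+1/H$ per layer, a device of [1] that also underlies the dilated bonuses of [13]. Mirror descent over changing occupancy polytopes is also studied in [14]. Without delays, the dependence on $S$ was recently improved by other algorithms [7, 11, 12].

**Delays and bandit estimation.** Ordering the rounds by the arrival of their feedback is standard; see [6]. We set some episodes aside in the analysis, in the spirit of the skipping technique of [17]. Our concentration argument for the cost estimates is that of Neu [15], as adapted to MDPs in [4]. The variance bound inside Lemma A.6 is the Bhatia–Davis inequality [2].

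## 2 Preliminaries

The MDP has $S$ states, $A$ actions, horizon $H$ and an unknown transition function $p$. We make the step part of the state. Layer $1$ contains only $s_{\rm init}$, and each of the layers $2,\dots,H+1$ contains $S$ states. A *pair* is $x=(s,a)$ with $s$ in one of the first $H$ layers. A *triple* is $(x,s')$ with $s'$ in the next layer. There are at most $HSA$ pairs.

**Learner-environment interaction.** Costs $c^k(x)\in[0,1]$ and integer delays $d^k\ge0$ are fixed in advance. In episode $k$ the learner runs a policy $\pi^k$, and $I^k(x)$ indicates whether it visits $x$. The costs of the visited pairs arrive at the end of episode
$$k':=k+d^k .$$
Let $D=\sum_kd^k$ and $d_{\max}=\max_kd^k$.

**Occupancy measure.** We write $q^{\pi,p'}$ for the probability of visiting a state, pair or triple under policy $\pi$ and transitions $p'$. Inner products and norms run over pairs, so $\|q^{\pi,p'}\|_1=H$. Other operations on vectors are entrywise. The divergence $\mathrm{KL}(\tilde q\|q)=\sum\tilde q\ln(\tilde q/q)$ runs over triples.

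**Regret.** Let $w^k=q^{\pi^k,p}$, and let $q^\star$ be the occupancy measure under $p$ of a policy with the least total expected cost. The regret is $R_K=\sum_k\langle w^k-q^\star,c^k\rangle$.

**Confidence set.** Fix $\delta\in(0,1)$ and let $\iota=\ln(10HSAK/\delta)$. As in the full algorithm of [5, Appendix D], a trajectory is used only once its costs arrive. Thus $m^t(x)$ and $m^t(x,s')$ count visits in the episodes $k$ with $k'<t$. Put
$$\bar p^t(s'|x)=\frac{m^t(x,s')}{m^t(x)\vee1},\qquad r^t(x)=\frac{\iota}{m^t(x)\vee1}.$$
The set $\mathcal P^t$ consists of the transition functions $p'$ that satisfy, on every triple,
$$|p'(s'|x)-\bar p^t(s'|x)|\le4\sqrt{\bar p^t(s'|x)\,r^t(x)}+10\,r^t(x).\tag{1}$$
Let $\Delta^t=\{q^{\pi,p'}:\pi\text{ a policy},\ p'\in\mathcal P^t\}$. This is a polytope, because (1) becomes linear in $q$ after multiplication by $q(x)$ [16, 4].

**Overlapping episodes.** Replacing $d^k$ by $\min\{d^k,K-k\}$ changes none of the policies played, so we assume $k'\le K$. For each $t$, at most $d_{\max}$ episodes are *pending*, meaning $k\le t<k'$. Two episodes *overlap* if $[j,j']$ meets $[k,k']$. Episode $j$ overlaps $d^j$ later episodes, so there are $D$ overlaps in all. Let $N_k=\{j:k\le j'<k'\}$ and $n_k=|N_k|$. If $j\in N_k$, then $j$ overlaps $k$ and $k\notin N_j$. Hence
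$$n_k\le2d_{\max},\qquad\sum_kn_k\le D.\tag{2}$$

**Additional notations.** The symbol $\lesssim$ hides absolute constants only, and $a\vee b=\max\{a,b\}$. We use the Hellinger distance $\rho(q,\tilde q)=\|\sqrt q-\sqrt{\tilde q}\|_2$. For occupancy measures $q,\tilde q$ at distance $\rho$, and any $g\ge0$,
$$\rho^2\le\mathrm{KL}(\tilde q\|q),\qquad\|q-\tilde q\|_1\le2\sqrt H\rho,\qquad\langle q-\tilde q,g\rangle\le2\rho\sqrt{\langle q,g^2\rangle}.\tag{3}$$
The first bound follows from the log-sum inequality and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The other two follow from Cauchy–Schwarz and $a-b=(\sqrt a+\sqrt b)(\sqrt a-\sqrt b)\le2\sqrt a(\sqrt a-\sqrt b)$.

## 3 Delayed UOB-REPS with Delay-adapted Estimator

> **Algorithm 1** (Delayed UOB-REPS [5]), with parameters $\eta,\gamma>0$.
>
> Let $\pi^1$ be uniform, and let $q^1$ be its occupancy measure under uniform transitions. For $t=1,\dots,K$:
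>
> 1. Run $\pi^t$ and compute $u^t(x)=\max_{p'\in\mathcal P^t}q^{\pi^t,p'}(x)$.
> 2. For each $k$ with $k'=t$, set $U^k=u^k\vee u^{k'}$ and $\hat c^k=c^kI^k/(U^k+\gamma)$. Let $g^t=\sum_{k:k'=t}\hat c^k$.
> 3. Set $q^{t+1}=\arg\min_{q\in\Delta^{t+1}}\ \eta\langle q,g^t\rangle+\mathrm{KL}(q\|q^t)$ and $\pi^{t+1}(a|s)=q^{t+1}(s,a)/q^{t+1}(s)$.

In [5], $q^1$ is the constant $1/(S^2A)$. That choice shifts the first objective by a constant, so it yields the same policies.

Every $q^t$ is positive, because $\Delta^t$ contains a positive point and $y\ln y$ has slope $-\infty$ at $0$. Write $q^t=q^{\pi^t,p^t}$ with $p^t\in\mathcal P^t$. Then $0<q^t\le u^t$, which gives the property for which the estimator was designed:
$$q^{k'}\hat c^k\le I^k.\tag{4}$$

**Theorem 3.1** ([5, Theorems 5.1 and D.2]). *Let $\iota_0=\ln(HSAK/\delta)$ and*
$$\eta=\gamma=\min\Big\{\sqrt{\frac{\iota_0}{SAK}},\ \sqrt{\frac{\iota_0}{\sqrt{HSA}\,D}}\Big\}.$$
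*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_K\lesssim H^2S\sqrt{AK\iota_0}+(HSA)^{1/4}H\sqrt{D\iota_0}+H^3S^2A\,d_{\max}\iota_0+H^3S^3A\,\iota_0^2 .$$

The last term has one logarithm fewer than in [5]. Replacing $\sqrt{HSA}$ by $\sqrt{SA}$ in the parameters improves $(HSA)^{1/4}$ to $(SA)^{1/4}$. We do not need the standing assumption $d_{\max}\le\sqrt D$ of [5].

*Proof sketch.* Mirror descent controls the estimated regret of the iterates $q^{k'}$, and implicit exploration controls the estimated cost of $q^\star$. What remains is the gap between $\langle w^k,c^k\rangle$ and $\langle q^{k'},\hat c^k\rangle$. Lemma A.5 bounds its mean by the uncertainty along the trajectory of episode $k$ and by $\rho(q^k,q^{k'})$. The first quantity is summed by counting visits, and the second by adding up the step lengths from Lemma A.6. Appendix A gives every detail.

## 4 Conclusions and Future Work

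The guarantee of Delayed UOB-REPS follows from the usual mirror descent inequality, one recursion and one feasible point. The remaining factor $(SA)^{1/4}$ enters in (12), where the triangle inequality ignores cancellation between the errors of different estimates. We leave open whether this algorithm attains the delay term $H\sqrt D$ with high probability.

# Appendix

## A Analysis of Delayed UOB-REPS

**Theorem A.1.** *Suppose that $\eta=\gamma$ and $\eta^2D\le\iota$. With probability at least $1-\delta$,*
$$R_K\lesssim\frac{H\iota}\eta+\eta H\big(SAK+\sqrt{SA}\,D\big)+H^2S\sqrt{AK\iota}+H^3S^2A\,d_{\max}\iota+H^3S^3A\,\iota^2.\tag{5}$$

Theorem 3.1 and its retuned version follow by substituting $\eta$. Indeed, $\iota_0\le\iota\lesssim\iota_0$ when $A\ge2$, and the regret is zero when $A=1$.

Throughout the proof,
$$v_t=\sqrt{\langle q^t,(g^t)^2\rangle},\qquad\epsilon^k=24\sqrt{r^k},\qquad b^k=\min\big\{HS,\ 2H\sqrt S\,\epsilon^k+3H^2S^2(\epsilon^k)^2\big\}.$$

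### A.1 The good event

Generate the trajectory of each episode from its policy and an independent random seed. Order the episodes by arrival time $k'$, breaking ties by $k$. Let $\mathcal G_k$ be the $\sigma$-field of the seeds that precede $k$ in this order, and let $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal G_k]$.

By induction on $t$, the quantities $m^t,q^t,\pi^t,u^t$ depend only on the seeds of the episodes $j$ with $j'<t$. They are therefore $\mathcal G_k$-measurable for all $t\le k'$, and $\mathbb E_kI^k=w^k$.

The *good event* is the intersection of the following events.

**(E1)** $p\in\mathcal P^t$ for all $t\le K+1$.

**(E2)** $\sum_k\mathbb E_kX_k\le\sum_kX_k+H^2S\sqrt{2K\iota}$, both for $X_k=\langle q^{k'},\hat c^k\rangle$ and for $X_k=\langle I^k,b^k\rangle$.

**(E3)** $\sum_k\langle\alpha^k,\hat c^k-c^k\rangle\le MH\iota/\gamma$ for each of these $\mathcal G_k$-measurable weights with entries in $[0,M]$:

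- (a) $\alpha^k=q^\star$, with $M=1$;
- (b) $\alpha^k=1+2\sum_{j<k:\,j'=k'}I^j$, with $M=1+2d_{\max}$;
- (c) the constant vector $\alpha^k=|\{i:k\in N_i\}|$, with $M=d_{\max}$.

**Lemma A.2** (The good event). *The good event has probability at least $1-\delta$.*

*Proof.* (E1) In arrival order, the transitions out of $x$ are successive independent draws from $p(\cdot|x)$, and $\bar p^t(\cdot|x)$ is the empirical law of the first $m^t(x)$ draws. Let $\bar\mu$ be the average of $n$ independent Bernoulli($\mu$) variables, and put $y=|\bar\mu-\mu|$ and $r=\iota/n$. Bernstein's inequality gives $y\le2\sqrt{\mu r}+4r/3$ except with probability $2e^{-2\iota}$. Since $2\sqrt{\mu r}\le2\sqrt{\bar\mu r}+y/2+2r$, this implies (1). For $n=0$, (1) is vacuous. A union bound over triples and $n\le K$ shows that (E1) fails with probability at most $\delta/50$.

(E2) Both sequences lie in $[0,H^2S]$, the first by (4). By Azuma's inequality, a sum of $K$ martingale differences bounded in absolute value by $L$ exceeds $L\sqrt{2K\iota}$ with probability at most $e^{-\iota}$.

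(E3) We may assume $M>0$. Let $\beta^k=\alpha^k/M$ if $p\in\mathcal P^k$, and $\beta^k=0$ otherwise. Entrywise, $y=\gamma\beta^k\hat c^k<1$ satisfies $e^y\le1/(1-y)\le1+\gamma\beta^kc^kI^k/U^k$. Apply Jensen's inequality to the $H$ visited pairs to get
$$\mathbb E_k\exp\Big(\frac\gamma H\langle\beta^k,\hat c^k\rangle\Big)\le1+\frac\gamma H\Big\langle\beta^k,\frac{c^kw^k}{U^k}\Big\rangle\le\exp\Big(\frac\gamma H\langle\beta^k,c^k\rangle\Big).$$
The last step uses $w^k\le U^k$ when $p\in\mathcal P^k$. Iterating in arrival order shows that $\exp\big(\frac\gamma H\sum_k\langle\beta^k,\hat c^k-c^k\rangle\big)$ has mean at most $1$. So it exceeds $e^\iota$ with probability at most $e^{-\iota}$. On (E1), this gives (E3).

The total failure probability is at most $\delta/50+5e^{-\iota}\le\delta$. ∎

From now on we work on the good event.

### A.2 Proof of the Main Theorem

*Proof of Theorem A.1.* Write
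$$R_K=\underbrace{\sum_k\big(\langle w^k,c^k\rangle-\langle q^{k'},\hat c^k\rangle\big)}_{\mathrm{Bias}_1}+\underbrace{\sum_k\langle q^{k'}-q^\star,\hat c^k\rangle}_{\mathrm{Reg}}+\underbrace{\sum_k\langle q^\star,\hat c^k-c^k\rangle}_{\mathrm{Bias}_2}.\tag{6}$$
By (E3a), $\mathrm{Bias}_2\le H\iota/\gamma$. Lemmas A.3 and A.4 bound the other two terms by the right side of (5). ∎

### A.3 Bound on the Estimated Regret (Reg in Eq. (6))

**Lemma A.3** (Reg term). $\mathrm{Reg}\le2H\iota/\eta+\eta H(SAK+2D)+(1+2d_{\max})H\iota$.

*Proof.* We have $\mathrm{Reg}=\sum_t\langle q^t-q^\star,g^t\rangle$. Since $q^\star\in\Delta^{t+1}$, first-order optimality of $q^{t+1}$ gives
$$\eta\langle q^{t+1}-q^\star,g^t\rangle\le\mathrm{KL}(q^\star\|q^t)-\mathrm{KL}(q^\star\|q^{t+1})-\mathrm{KL}(q^{t+1}\|q^t).$$
By (3), $\eta\langle q^t-q^{t+1},g^t\rangle\le\mathrm{KL}(q^{t+1}\|q^t)+\eta^2v_t^2$. Add the two bounds and sum over $t$. As $\mathrm{KL}(q^\star\|q^1)\le H\ln(S^2A)$, we obtain $\mathrm{Reg}\le2H\iota/\eta+\eta\sum_tv_t^2$.

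Now expand the square in $v_t^2$ and apply (4). With the weights of (E3b),
$$\sum_tv_t^2\le\sum_k\langle\alpha^k,\hat c^k\rangle\le\sum_k\|\alpha^k\|_1+(1+2d_{\max})H\iota/\gamma .$$
Episodes that arrive together overlap, so $\sum_k\|\alpha^k\|_1\le HSAK+2HD$. ∎

### A.4 Bound on the Bias (Bias₁ in Eq. (6))

We measure the growth of the counters by the nondecreasing potential
$$\Phi^t=\sum_{(x,s')}\Big[\varphi\big(m^t(x)\big)+\varphi\big(m^t(x,s')\big)\Big],\qquad\varphi(n)=\min\{n,\lceil100\iota\rceil\}+2\ln(n\vee1).$$
Note that $0\le\Phi^t\lesssim HS^2A\iota$. The two auxiliary lemmas, proved in Section A.5, state that
$$\|u^t-q^t\|_1\lesssim\langle w^k,b^k\rangle+H^2S\,\rho(q^k,q^t)^2\qquad\text{if }k\le t,\tag{7}$$
$$\rho(q^t,q^{t+1})\le2\eta v_t+\sqrt{H/S}\,(\Phi^{t+1}-\Phi^t)\qquad\text{if }\Phi^{t+1}-\Phi^t<1.\tag{8}$$

**Lemma A.4** (Bias₁ term). *Up to an absolute constant, $\mathrm{Bias}_1$ is at most the right side of (5).*

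*Proof.* By (E2), $\mathrm{Bias}_1\le\sum_kB_k+H^2S\sqrt{2K\iota}$, where
$$B_k=\langle w^k,c^k\rangle-\mathbb E_k\langle q^{k'},\hat c^k\rangle=\Big\langle\frac{c^kw^k}{U^k+\gamma},\ U^k+\gamma-q^{k'}\Big\rangle .$$
Clearly $B_k\le H$. Moreover, $w^k\le U^k$ and
$$0\le U^k-q^{k'}\le(u^k-q^k)+(u^{k'}-q^{k'})+|q^k-q^{k'}|.$$
Put $\rho_k=\rho(q^k,q^{k'})$. Using (3), and (7) with $t=k$ and $t=k'$, we get
$$B_k\lesssim\gamma HSA+\langle w^k,b^k\rangle+\sqrt H\rho_k+H^2S\rho_k^2.\tag{9}$$
The first term sums to $\eta HSAK$.

*Summing the uncertainty.* Suppose that episode $k$ is the $i$-th episode played that visits $x$. At most $d_{\max}$ earlier episodes are pending, so $m^k(x)\ge i-1-d_{\max}$. Use $b^k\le HS$ for the first $d_{\max}+1$ visits, and the other branch of the minimum afterwards. This gives
$$\sum_kI^k(x)b^k(x)\lesssim HS\,d_{\max}+H\sqrt{S\iota\,m^{K+1}(x)}+H^2S^2\iota^2 .$$
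Since $\sum_xm^{K+1}(x)=HK$, Cauchy–Schwarz and (E2) yield
$$\sum_k\langle w^k,b^k\rangle\lesssim H^2S^2A\,d_{\max}+H^2S\sqrt{AK\iota}+H^3S^3A\,\iota^2.\tag{10}$$

*Summing the drift.* Let $\Lambda_k=\Phi^{k'}-\Phi^k$ and $Y_k=\sum_{j\in N_k}\|\hat c^j\|_1$. Each increment of $\Phi$ occurs in at most $d_{\max}$ of the $\Lambda_k$. This fact, (E3c) and (2) give
$$H^2\sum_k\Lambda_k\lesssim H^3S^2A\,d_{\max}\iota,\qquad\sum_kY_k\le HSAD+\frac{Hd_{\max}\iota}{\eta}.\tag{11}$$

Call $k$ *calm* if $\Lambda_k<1/H$ and $n_k\le1/\eta$. Any other episode has $B_k\le H\le H^2\Lambda_k+\eta Hn_k$. By (2) and (11), these episodes contribute $\lesssim H^3S^2A\,d_{\max}\iota+\eta HD$ in total.

By the triangle inequality and (4), $v_t\le\sum_{j:j'=t}\|\hat c^j\|_1^{1/2}$. For a calm episode, we may sum (8) over $k\le t<k'$. By Cauchy–Schwarz,
$$\rho_k\le2\eta\sqrt{n_kY_k}+\sqrt{H/S}\,\Lambda_k.\tag{12}$$
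Since $\Lambda_k<1/H$, it follows that
$$\sqrt H\rho_k+H^2S\rho_k^2\lesssim H^2\Lambda_k+\eta\sqrt{Hn_kY_k}+\eta^2H^2S\,n_kY_k .$$
The first term on the right is summed in (11). For the second, Cauchy–Schwarz, (2) and (11) give
$$\sum_k\eta\sqrt{Hn_kY_k}\le\eta H\sqrt{SA}\,D+H\sqrt{\eta D\,d_{\max}\iota}\le2\eta H\sqrt{SA}\,D+Hd_{\max}\iota .$$
For the third, calm episodes have $n_k\le\min\{2d_{\max},1/\eta\}$. So (11) and $\eta^2D\le\iota$ give
$$\sum_{k\text{ calm}}\eta^2H^2S\,n_kY_k\le2H^3S^2A\,d_{\max}\,\eta^2D+H^3S\,d_{\max}\iota\le3H^3S^2A\,d_{\max}\iota .$$
Together with (9) and (10), these bounds prove the lemma. ∎

### A.5 Auxiliary lemmas

**Lemma A.5** (Excess of the upper occupancy bound). *Inequality (7) holds.*

*Proof.* We first rewrite (1) in terms of square roots. If $y=|\sqrt{p'}-\sqrt{\bar p^t}|$, then $|p'-\bar p^t|\ge\max\{y\sqrt{\bar p^t},y^2\}$. Since $\frac46+\frac{10}{36}<1$, (1) forces $y\le6\sqrt{r^t}$.

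Define, entrywise, $p^+=\max_{p'\in\mathcal P^t}p'$ and $p^-=\min\{p,p^k\}$, and abbreviate $\epsilon=\epsilon^k(x)$. Because $p\in\mathcal P^t\cap\mathcal P^k$ and $r^t\le r^k$,
$$\sqrt{p^+(s'|x)}\le\sqrt{p^-(s'|x)}+\epsilon,\qquad\text{and hence}\qquad\sum_{s'}p^+(s'|x)\le(1+\sqrt S\epsilon)^2.\tag{13}$$
With $\theta=1+1/H$, we will use twice that
$$(a+b)^2\le\theta a^2+2Hb^2.\tag{14}$$

For a state or pair $o$ in layer $h\le H$, define its *excess*
$$W(o)=\sum_{\tilde s\text{ in layers }h+1,\dots,H}\ \max_{p'\in\mathcal P^t}\Pr{}^{\pi^t,p'}[\text{visit }\tilde s\mid\text{start at }o]\ -\ (H-h).$$
Each layer contributes between $1$ and $S$ to the sum, so $0\le W\le HS$. Also, $W=0$ in layer $H$, and
$$W(s_{\rm init})=\|u^t\|_1-H=\|u^t-q^t\|_1 .$$

For a pair $x$ in layer $h<H$, conditioning on the next state gives
$$W(x)+H-h\le\sum_{s'}p^+(s'|x)\big(W(s')+H-h\big).$$
By (13) and (14), $p^+\le\theta p^-+2H\epsilon^2$. Therefore
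$$W(x)\le\theta\sum_{s'}p^-(s'|x)W(s')+2H^2S^2\epsilon^2+H(2\sqrt S\epsilon+S\epsilon^2).$$
Since also $W(x)\le HS$, we conclude that
$$W(x)\le\theta\sum_{s'}p^-(s'|x)W(s')+b^k(x).\tag{15}$$

For a state $s$, we have $W(s)\le\sum_a\pi^t(a|s)W(s,a)$. Let $\kappa(s)=\|\sqrt{\pi^t(\cdot|s)}-\sqrt{\pi^k(\cdot|s)}\|_2^2$. By (14),
$$W(s)\le\theta\sum_a\pi^k(a|s)W(s,a)+2H^2S\,\kappa(s).\tag{16}$$

Unroll (15) and (16) from $s_{\rm init}$. The factors $\theta$ multiply to at most $e^2$. The remaining weights are the visit probabilities of $\pi^k$ under the substochastic kernel $p^-$, so they are at most $w^k$ and also at most $q^k$. Thus
$$W(s_{\rm init})\le e^2\Big(\langle w^k,b^k\rangle+2H^2S\sum_sq^k(s)\kappa(s)\Big).$$
Finally, nonzero Euclidean vectors satisfy $\|\xi\|\,\big\|\frac\xi{\|\xi\|}-\frac\zeta{\|\zeta\|}\big\|\le2\|\xi-\zeta\|$ by the triangle inequality. Taking $\xi=\sqrt{q^k(s,\cdot)}$ and $\zeta=\sqrt{q^t(s,\cdot)}$ gives $\sum_sq^k(s)\kappa(s)\le4\rho(q^k,q^t)^2$. ∎

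**Lemma A.6** (Length of one step). *Inequality (8) holds.*

*Proof.* Write $m=m^t$, $m_+=m^{t+1}$ and $\lambda=\Phi^{t+1}-\Phi^t$. Since $\lambda<1$, every counter that changes is already at least $100\iota$.

If $m_+(x)=m(x)$, let $\tilde p(\cdot|x)=p^t(\cdot|x)$. Otherwise, update $p^t$ as if it were an empirical mean:
$$\tilde p(s'|x)=\frac{m(x)\,p^t(s'|x)+m_+(x,s')-m(x,s')}{m_+(x)}.$$
For such $x$, constraint (1) on $p^t$ reads
$$|m(x)\,p^t(s'|x)-m(x,s')|\le4\sqrt{m(x,s')\,\iota}+10\iota.\tag{17}$$
Passing from $(m,p^t)$ to $(m_+,\tilde p)$ preserves the left side and does not decrease the right side. Hence $\tilde p\in\mathcal P^{t+1}$, and $z=q^{\pi^t,\tilde p}$ lies in $\Delta^{t+1}$.

We next show that $z$ is close to $q^t$. If the counter of $(x,s')$ changes, the right side of (17) is at most $m(x,s')/2$, so $m(x)p^t(s'|x)\ge m(x,s')/2$. Reading the ratio of an unchanged counter as $1$, and using $1+2y\le(1+y)^2$, we get for all triples
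$$\frac{m(x)}{m_+(x)}\le\frac{\tilde p(s'|x)}{p^t(s'|x)}\le\Big(\frac{m_+(x,s')}{m(x,s')}\Big)^2 .$$
A trajectory uses each pair at most once, and each pair counter appears $S$ times in $\Phi$. Multiplying along trajectories therefore gives $e^{-\lambda/(2S)}\le z/q^t\le e^\lambda$.

Thus $f=z/q^t-1$ lies in $[-\lambda/(2S),2\lambda]$. Summing over triples, $\sum q^t=H$ and $\sum q^tf=0$, so
$$0\le\sum q^t\,(2\lambda-f)\Big(f+\frac\lambda{2S}\Big)=\frac{H\lambda^2}S-\sum q^tf^2 .$$
Put $\mu=\lambda\sqrt{H/S}$. Then $\mathrm{KL}(z\|q^t)\le\sum zf=\sum q^tf^2\le\mu^2$. By Cauchy–Schwarz, also $\langle z-q^t,g^t\rangle\le\mu v_t$.

Let $\rho=\rho(q^t,q^{t+1})$. The objective of the update is no larger at $q^{t+1}$ than at $z$. With (3), this gives
$$\rho^2\le\mathrm{KL}(q^{t+1}\|q^t)\le\mathrm{KL}(z\|q^t)+\eta\langle z-q^t,g^t\rangle+\eta\langle q^t-q^{t+1},g^t\rangle\le\mu^2+\eta\mu v_t+2\eta\rho v_t .$$
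Hence $(\rho-\eta v_t)^2\le(\mu+\eta v_t)^2$, and so $\rho\le2\eta v_t+\mu$. ∎
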